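\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dkl}{D_{\text{KL}}}
\newcommand{\dtv}{D_{\text{TV}}}
\newcommand{\Exp}{\mathbf{E}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\title{The Validity of the Ergodic Loss:\\
A Counterexample and a Short Proof of the Sharp Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ergodic inference judges an approximate distribution by the change that one
Markov transition makes to its expected log target density. The main theorem
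of \citet{zhang2018} asserts that, among distributions with at least the
entropy of the target, this loss vanishes only at the target. We show that
the theorem is false as stated: it fails for exact Hamiltonian Monte Carlo on
a two-dimensional Gaussian. We then give a short proof of the sharp
correction. The conclusion holds for a kernel if and only if the kernel
multiplies the centred log target density by a constant other than one. For
arbitrary ergodic kernels, under a mild tail condition, we recover the
conclusion by letting the number of transitions tend to infinity.
\end{abstract}

\section{Introduction}
An inference method based on optimisation needs a loss that can be estimated
and that singles out the target $\pi$. Variational inference has such a loss,
but usually needs the density of the approximation $q$ to evaluate it. Markov
chain Monte Carlo (MCMC) produces flexible approximations whose densities are
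unavailable.

Ergodic inference \citep{zhang2018} proposes a loss that needs only samples
and the unnormalised target. Let $q_1$ be the result of applying to $q$ one
transition of an ergodic kernel $K$ with invariant distribution $\pi$. The
loss is $L(q)=|\Exp_{q_1}[\log\pi]-\Exp_q[\log\pi]|$. Theorems 1 and 2 of
that paper make the following two claims for every such kernel.
\begin{itemize}
\item[(A)] For every $q$: $L(q)=0$ if and only if
$\Exp_q[\log\pi]=\Exp_\pi[\log\pi]$.
\item[(B)] For every $q$ with entropy $H(q)\ge H(\pi)$: $L(q)=0$ if and only
if $\dtv(q,\pi)=0$.
\end{itemize}
Claim (B), the Ergodic Measure Convergence Theorem, is the main result, and
it is deduced from (A).

Our aim was a simpler proof of (B) at its stated strength. \emph{No such proof
exists, because both claims are false.} We prove them instead for exactly
those kernels for which they are true. For these kernels, one identity
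replaces the reparameterisation, the induction and the passage to the limit
in the original argument. The contributions are:
\begin{itemize}
\item A Gaussian counterexample to (A) and (B), which locates the error in
the original proof. (Sections \ref{sec:hmc} and \ref{sec:counter})
\item A short proof of (A) and (B) under a condition on the kernel, and a
proof that the condition is necessary. (Section \ref{sec:sharp})
\item A many-transition form of (B) for all ergodic kernels, under a tail
condition on the target. (Section \ref{sec:deep})
\end{itemize}

\section{The background}

\subsection{Distances and Entropy}
Densities are taken with respect to a fixed $\sigma$-finite measure on a
space $\Omega$, and one letter denotes both a density and its distribution.
We take $\Omega$ to be the set where $\pi>0$, and we assume that $\log\pi$ is
$\pi$-integrable. Write
\[
\dtv(q,p)=\sup_A|q(A)-p(A)|,\qquad
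\dkl(q\|p)=\Exp_q[\log(q/p)],\qquad
H(q)=-\Exp_q[\log q].
\]
The \emph{centred log density} is
\[
f=\log\pi-\Exp_\pi[\log\pi].
\]
Whenever $f$ is $q$-integrable, the definitions give
\begin{equation}\label{eq:gibbs}
\dkl(q\|\pi)=H(\pi)-H(q)-\Exp_q[f].
\end{equation}
We use Pinsker's inequality $2\dtv(q,p)^2\le\dkl(q\|p)$ \citep{cover2006}. In
particular, $\dkl(q\|p)\ge0$, with equality only if $q=p$ as distributions.

\subsection{Markov Kernels}
Throughout, $K$ is a Markov kernel with $\pi K=\pi$. We write $q_n=qK^n$ and
$Kf(\bz)=\int f(\bz')K(\bz,d\bz')$. Invariance implies that $Kf$ is
$\pi$-integrable with mean zero, and that a bound $q\le M\pi$ passes to every
$q_n$. The kernel is \emph{ergodic} if $\dtv(q_n,\pi)\to0$ for every initial
density $q$. In Section \ref{sec:deep} we also use the data processing
inequality $\dkl(qK\|\pi)\le\dkl(q\|\pi)$ \citep{cover2006}.

\section{Hamiltonian Transformations of a Gaussian}\label{sec:hmc}
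Let $\pi=\cN(0,I_d)$ and fix $b_1,\dots,b_d\in[0,1)$. Define a kernel $K_b$
by drawing $\br\sim\cN(0,I_d)$ and moving from $\bz$ to $\bz'$, where
\[
z_i'=\sqrt{b_i}\,z_i+\sqrt{1-b_i}\,r_i .
\]
This is exact Hamiltonian Monte Carlo (HMC) with a diagonal mass matrix
\citep{neal2011}. Indeed, put $\theta_i=\arccos\sqrt{b_i}$ and take the
Hamiltonian $\frac12\sum_i(z_i^2+\theta_i^2p_i^2)$. With $r_i=\theta_ip_i$,
its flow for unit time rotates each pair $(z_i,r_i)$ through the angle
$\theta_i$.

The kernel preserves $\pi$, and
$K_b^n(\bz,\cdot)=\bigotimes_i\cN(b_i^{n/2}z_i,\,1-b_i^n)$. These densities
converge pointwise to $\pi$, and hence in total variation by Scheff\'e's
lemma. Integrating over $\bz$ gives convergence from every initial
distribution, so $K_b$ is ergodic and $\pi$ is its only invariant
distribution.

If $q=\cN(0,\diag(v_1,\dots,v_d))$, then $q_n$ has variances
$1+b_i^n(v_i-1)$. Since $f(\bz)=\frac12\sum_i(1-z_i^2)$, we have
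\begin{equation}\label{eq:gauss}
\Exp_{q_n}[f]=-\frac12\sum_i b_i^n(v_i-1),\qquad
H(q)-H(\pi)=\frac12\sum_i\log v_i ,
\end{equation}
where $b_i^0=1$.

\section{Ergodic Loss}

\begin{definition}[Ergodic Loss; \citealp{zhang2018}]
A density $q$ is \emph{admissible} if $\log\pi$ is integrable under both $q$
and $q_1$. Its ergodic loss is
\[
L(q)=\bigl|\Exp_{q_1}[\log\pi]-\Exp_q[\log\pi]\bigr|
    =\bigl|\Exp_q[f-Kf]\bigr|.
\]
\end{definition}
Admissibility only says that the two terms of the loss are finite. We read
(A) and (B) as statements about all admissible $q$.

\subsection{A Counterexample}\label{sec:counter}

\begin{proposition}\label{prop:counter}
For $\pi=\cN(0,I_2)$ and the ergodic kernel $K_b$ with $b=(3/4,0)$, claim (B)
is false, and so are both implications in claim (A).
\end{proposition}
\begin{proof}
For a centred Gaussian, the expectation of $\log\pi$ is a constant minus half
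the sum of the variances. Let $q=\cN(0,\diag(3,1/2))$. One transition changes
the variances to $(5/2,1)$. Both pairs sum to $7/2$, so $L(q)=0$. Yet
$H(q)-H(\pi)=\frac12\log\frac32>0$ and $q\ne\pi$, which refutes (B). Since
$\Exp_q[f]=-3/4$, the ``only if'' part of (A) fails too.

Now start from the variances $(3/2,1/2)$, which become $(11/8,1)$. Then
$\Exp_q[f]=0$ and $L(q)=3/16$, so the ``if'' part of (A) fails.
\end{proof}

The error at zero loss can be arbitrarily close to the maximum possible. For
$s>2$, take $b=(1-\frac1{2(s-1)},0)$ and $v=(s,1/2)$. By \eqref{eq:gauss},
$L(q)=0$ and $H(q)>H(\pi)$, while $\dtv(q,\pi)\to1$ as $s\to\infty$.

\begin{remark}
The original proof of (A) starts from $\Exp_q[Kf]=\Exp_q[f]$ for the given
$q$, and then substitutes other distributions for $q$, beginning with $q_1$.
This step is invalid. For the variances $(3,1/2)$ above, $L(q)=0$ but
$L(q_1)=3/16$.

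The example is within the scope of the original theorems. They are stated for
ergodic Markov kernels, and exact Hamiltonian flow is one of the two examples
given by \citet[Section 4.3]{zhang2018}. Section 4.1 of that paper also lists
the absence of nontrivial invariant sets as a condition on the deterministic
map. Taken literally, this excludes every bijection that preserves a
nonconstant density pointwise, Hamiltonian flows included, since the level
sets of the density are invariant.
\end{remark}

\subsection{The Sharp Convergence Theorem}\label{sec:sharp}
The loss measures the mean of $f-Kf$, whereas identity \eqref{eq:gibbs} needs
the mean of $f$. The first can stand in for the second exactly when $f$ is a
multiple of $f-Kf$.

\begin{theorem}[Sharp Ergodic Measure Convergence Theorem]\label{thm:sharp}
Let $K$ be any Markov kernel with invariant distribution $\pi$. Each of
\textup{(A)} and \textup{(B)} is equivalent to the condition
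\begin{equation}\label{eq:E}
Kf=\lambda f\quad\text{$\pi$-almost everywhere, for some real $\lambda\ne1$.}
\tag{E}
\end{equation}
Under \eqref{eq:E}, every admissible $q$ with $H(q)\ge H(\pi)$ satisfies
\begin{equation}\label{eq:bound}
2\dtv(q,\pi)^2\le\dkl(q\|\pi)\le\frac{L(q)}{|1-\lambda|}.
\end{equation}
\end{theorem}
\begin{proof}
(E)$\Rightarrow$(A). We have $L(q)=|1-\lambda|\,|\Exp_q[f]|$.

\smallskip
(A)$\Rightarrow$(B). If $H(q)\ge H(\pi)$, then \eqref{eq:gibbs} gives
$\dkl(q\|\pi)\le-\Exp_q[f]$. So $L(q)=0$ forces $q=\pi$, and $L(\pi)=0$ by
invariance. The same inequality, with the previous step and Pinsker's
inequality, gives \eqref{eq:bound}.

\smallskip
(B)$\Rightarrow$(E). Suppose that (E) fails, and put $g=f-Kf$. Then $f$ is
not a multiple of $g$ in $L^1(\pi)$: the relation $f=cg$ would give (E) with
$\lambda=1-1/c$ if $c\ne0$, and with $\lambda=0$ if $c=0$. Thus, on bounded
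measurable functions, $h\mapsto\Exp_\pi[hf]$ is not a multiple of
$h\mapsto\Exp_\pi[hg]$. A linear functional that vanishes on the null space
of another is a multiple of it, so there is a bounded $h$ with
\[
\Exp_\pi[hg]=0,\qquad \Exp_\pi[hf]=-1 .
\]
As $f$ and $g$ have mean zero, we may subtract a constant from $h$ to arrange
also that $\Exp_\pi[h]=0$.

For small $\epsilon>0$, the function $q=(1+\epsilon h)\pi$ is a positive
density with $q\le2\pi$, so it is admissible. It has $L(q)=0$ and
$\Exp_q[f]=-\epsilon$. From $\log(1+x)\le x$ we get
$\dkl(q\|\pi)\le\Exp_\pi[(1+\epsilon h)\epsilon h]=\epsilon^2\Exp_\pi[h^2]$.
Hence, by \eqref{eq:gibbs},
\[
H(q)-H(\pi)\ge\epsilon-\epsilon^2\Exp_\pi[h^2]>0
\]
for small $\epsilon$. In particular $q\ne\pi$, and (B) fails.
\end{proof}

The first two steps are the whole proof of validity. The third shows that no
weaker hypothesis on the pair $(K,\pi)$ would do. It also shows that, when
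(E) fails, there are false zeros of the loss with $q/\pi$ uniformly as close
to $1$ as we like.

\subsection{Checking the Condition}
\paragraph{Hamiltonian Monte Carlo.}
In the setting of Section \ref{sec:hmc},
$K_bf(\bz)=\frac12\sum_ib_i(1-z_i^2)$. So (A) and (B) hold if and only if all
the $b_i$ are equal.

\paragraph{Random-walk Metropolis.}
Let $\pi=\cN(0,I_d)$ and propose $\bz+\sigma\br$ with $\br\sim\cN(0,I_d)$.
The acceptance probability is at most one, so
\[
|Kf(\bz)-f(\bz)|\le\Exp\,|f(\bz+\sigma\br)-f(\bz)|
\le\sigma\|\bz\|+\sigma^2d/2 .
\]
For $\lambda\ne1$, the function $|(1-\lambda)f|$ grows quadratically. Hence
(E), (A) and (B) fail in every dimension and for every step size $\sigma>0$.

\section{Deep Ergodic Loss}\label{sec:deep}
To cover kernels that violate (E), we keep the entropy hypothesis and use more
transitions.

\subsection{Definition}
Suppose that $\log\pi$ is integrable under $q_n$ for every $n\ge0$, and put
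\[
\Delta_n(q)=\Exp_{q_n}[\log\pi]-\Exp_q[\log\pi].
\]
This is the total loss of \citet[Section 6.2]{zhang2018} for a network of $n$
identical layers. No fixed depth repairs (B) for all targets and kernels.

\begin{proposition}\label{prop:depth}
For every $N$ there are a target $\pi$, an ergodic kernel and a density $q$
with $H(q)>H(\pi)$ and $\Delta_1(q)=\dots=\Delta_N(q)=0$.
\end{proposition}
\begin{proof}
Use $K_b$ with $d=N+1$ and distinct $b_i\in(0,1)$. The Vandermonde system
$\sum_ib_i^nx_i=1$, $0\le n\le N$, has a solution $x$. Take
$v_i=1+\epsilon x_i$ with $\epsilon>0$ small. By \eqref{eq:gauss},
$\Exp_{q_n}[f]=-\epsilon/2$ for $0\le n\le N$, and
$H(q)-H(\pi)=\epsilon/2+O(\epsilon^2)>0$.
\end{proof}

\subsection{Convergence with Unbounded Depth}
Since $\log\pi$ is usually unbounded, convergence in total variation does not
by itself give convergence of its expectation. We assume the tail condition
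\begin{equation}\label{eq:T}
\int\pi^{1-\delta}<\infty\quad\text{for some }\delta\in(0,1). \tag{T}
\end{equation}
A Lebesgue density on $\Real^d$ satisfies it as soon as it has a finite moment
of some order $s>0$. Indeed, H\"older's inequality gives
\[
\int\pi^{1-\delta}\le\bigl(\Exp_\pi[(1+\|\bz\|)^s]\bigr)^{1-\delta}
\Bigl(\int(1+\|\bz\|)^{-s(1-\delta)/\delta}\,d\bz\Bigr)^{\delta},
\]
and the last integral is finite for small $\delta$.

\begin{theorem}[Deep Ergodic Measure Convergence Theorem]\label{thm:deep}
Let $K$ be ergodic and let $\pi$ satisfy \eqref{eq:T}. Suppose that
$H(q)\ge H(\pi)$ and that $\log\pi$ is integrable under every $q_n$, $n\ge0$.
Then
\[
\dkl(q\|\pi)\le\liminf_{n\to\infty}\Delta_n(q).
\]
In particular, $\dtv(q,\pi)=0$ if and only if $L(q_n)=0$ for all $n\ge0$.
\end{theorem}
\begin{proof}
By \eqref{eq:gibbs}, $\dkl(q\|\pi)\le-\Exp_q[f]<\infty$. It therefore suffices
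to show that $\liminf_n\Exp_{q_n}[f]\ge0$.

By \eqref{eq:T}, the constant $C=\log\Exp_\pi[e^{-\delta f}]$ is finite. For
any density $p$ under which $f$ is integrable,
\begin{equation}\label{eq:tilt}
0\le\dkl\bigl(p\,\big\|\,\pi e^{-\delta f-C}\bigr)
 =\dkl(p\|\pi)+\delta\,\Exp_p[f]+C .
\end{equation}
Let $S=\{q>M\pi\}$ and $m=q(S)$, with $M$ large enough that $m<1$. Write
$q=(1-m)u+mw$, where $u$ and $w$ are $q$ conditioned on $\Omega\setminus S$
and on $S$. If $m=0$, omit all terms involving $w$.

The ratios $uK^n/\pi$ are bounded by $M/(1-m)$, and they tend to $1$ in
$\pi$-probability by ergodicity. Dominated convergence gives
$\Exp_{uK^n}[f]\to\Exp_\pi[f]=0$. Since $wK^n\le q_n/m$, we may apply
\eqref{eq:tilt} to $p=wK^n$, and $\dkl(wK^n\|\pi)\le\dkl(w\|\pi)$ by data
processing. Adding the two contributions,
\[
\delta\liminf_n\Exp_{q_n}[f]\ \ge\ -m\bigl(\dkl(w\|\pi)+C\bigr)
=-\int_S q\log\frac q\pi+m\log m-Cm .
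\]
Now let $M\to\infty$. Then $m\to0$, and the integral tends to zero because
$\log(q/\pi)$ is $q$-integrable. This proves the inequality.

If $L(q_n)=0$ for all $n$, then $\Delta_n(q)=0$ for all $n$ by telescoping,
so $q=\pi$. The converse follows from invariance.
\end{proof}

\subsection{Comparison Overview}
The table records when a vanishing loss identifies the target among densities
with $H(q)\ge H(\pi)$.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Hypothesis & Forces $q=\pi$? & Reference\\ \hline
$L(q)=0$ & Exactly when (E) holds & Theorem \ref{thm:sharp}\\ \hline
$L(q_n)=0$ for $0\le n<N$ & Not in general & Proposition \ref{prop:depth}\\ \hline
$L(q_n)=0$ for all $n\ge0$ & Yes, for ergodic $K$ under (T)
 & Theorem \ref{thm:deep}\\ \hline
\end{tabular}
\end{center}

\section{Related Works}
The loss, the entropy hypothesis and the step (A)$\Rightarrow$(B) are from
\citet{zhang2018}. That step is the classical maximum entropy argument
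\citep[Chapter 12]{cover2006}. Combining it with Pinsker's inequality is also
standard; \citet{tian2025} gives a recent quantum version. The plan of
following the chain to equilibrium is Zhang's as well, and Theorem
\ref{thm:deep} supplies hypotheses under which it works. Inequality
\eqref{eq:tilt} is the easy half of the Donsker--Varadhan variational formula,
and the truncation used with it is a standard device. We know of no earlier
counterexample to (B), and of no earlier description of the kernels for which
it holds.

\citet{zhangHL} tune finite chains by maximising an objective built on the
expected log target density. They note that $H(q)>H(\pi)$ implies
$\Exp_q[\log\pi]<\Exp_\pi[\log\pi]$. \citet{campbell2021} develop
gradient-based tuning of HMC further. Our results concern what a zero loss
certifies, and do not bear on the experiments in these papers.

\citet{ruiz2019} point out that dropping the entropy term from the variational
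objective can make optimisation inaccurate when there are few transitions.
Their variational contrastive divergence measures the change in the mean of
$\log\pi-\log q$. It needs the density of $q$, which the ergodic loss was
designed to avoid.

The closest precedent for our counterexample concerns contrastive divergence
learning \citep{hinton2002}. \citet{mackay2001} gave examples in which
matching statistics before and after one transition leads to the wrong model,
and \citet{yuille2004} gave conditions under which the solution is unbiased.
There the model varies and the initial distribution is fixed, which is the
reverse of our setting. Finally, for reversible kernels, (E) is the linear
regression condition of the method of exchangeable pairs \citep{stein1986},
applied to the statistic $f$.

\section{Summary}
The Ergodic Measure Convergence Theorem does not hold for all ergodic kernels.
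It holds exactly when $Kf=\lambda f$ for some $\lambda\ne1$, and then it
follows, with an explicit error bound, from the identity
$L(q)=|1-\lambda|\,|\Exp_q[f]|$. For other ergodic kernels and targets
satisfying (T), the target is still identified if the loss vanishes along the
whole chain.

\end{document}
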